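# Frequent Visits Can Turn Complete Mediation into a Direct Effect: The Survival Mediation Formula in Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a survival outcome and a time-dependent mediator, natural effects are commonly computed from a formula that pairs, visit by visit, the hazard of one treatment arm with the mediator distribution among survivors of the other. We ask what this formula converges to as deterministic visit schedules become dense, when the data arise in continuous time without confounding.

The limit can be wrong. Let the mediator be a scalar diffusion with smooth bounded drift and constant volatility in each arm, and let failure occur when it passes a random threshold with a bounded Lipschitz hazard rate. Then the formula converges to the causal parameter if and only if treatment leaves the volatility unchanged. For equally spaced visits we find the limit exactly. For a driftless mediator and a common exponential threshold the effect is fully mediated, yet the reported proportion mediated tends to zero as equally spaced visits become dense and the effect becomes small. A caliper version of the formula recovers the causal parameter under continuity and support conditions.

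## 1 Introduction

Zheng and van der Laan (2012) defined natural direct and indirect effects on survival by drawing the mediator, at each visit, from its conditional distribution among those still alive in a reference arm. Their mediation formula, or a close variant, also identifies path-specific and separable effects (Vansteelandt et al. 2019, Didelez 2019, Aalen et al. 2020). It is built on discrete visits, and its authors left the continuous-time theory open.

It is known that sampling a continuous process at visits can bias a causal analysis (Zhang, Joffe and Small 2011). The usual expectation is that this bias disappears as the visits become frequent (e.g. Denz and Timmesfeld 2026). Sun and Crawford (2023) proved this for the g-formula in linear diffusions, and asked what happens in nonlinear and non-Markovian models. Bhandari et al. (2025) justified step-function approximations in mediation by assuming that survival is $L^2$-continuous in the paths.

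In this paper, we ask whether the survival mediation formula can invent a direct effect that no frequency of visits will remove. It can, and it does so in a standard class of survival models, where failure occurs when a marker first reaches a threshold (Lemoine and Wenocur 1985, Lee and Whitmore 2006, Singpurwalla 2006). In these models the formula is well defined for every schedule, survival is Lipschitz in the mediator path under the supremum norm, and dense visit data identify the causal parameter. Nevertheless, the formula multiplies the cumulative threshold hazard by a constant that depends on the ratio of the two volatilities. We know of no earlier result of this kind. The phenomenon resembles the corrections of Wong and Zakai (1965). The dependence of a first-passage hazard on volatility under incomplete observation is familiar from Duffie and Lando (2001).

Section 2 defines the parameters and proves convergence under absolute continuity of the mediator laws. Section 3 contains the main results. Section 4 repairs the formula. Proofs are in the appendices.

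## 2 Data and Parameters

### 2.1 The continuous-time experiment

Follow-up lasts from time $0$ to time $1$, and the treatment $A$ is binary. We suppress baseline covariates; everything may be read within a stratum. Consider the structural model

$$Z(a')=f_Z(a',U_Z),\qquad T(a,z)=\inf\{t:\Lambda^a_t(z)\ge U_T\},\tag{1}$$

where $A$, $U_Z$ and $U_T$ are independent and $U_T$ is standard exponential. The mediator $Z(a')$ is a right-continuous process in $\mathbb R^d$ with law $G_{a'}$. The cumulative hazard $\Lambda^a_t(z)$ is a finite measurable function of the path up to time $t$. It is continuous and nondecreasing in $t$, with $\Lambda_0^a=0$. We do not assume that it has an intensity.

Write $P_a$ and $E_a$ for probability and expectation in arm $a$, and put $S^a\equiv\exp\{-\Lambda^a_1(Z)\}$. The causal parameter is

$$\theta_{a,a'}\equiv P\big(T(a,Z(a'))>1\big)=E_{a'}S^a .\tag{2}$$

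In words, the mediator evolves as under $a'$, and survival responds to it as under $a$. Since $U_Z\perp U_T$, this is also the survival probability when the mediator is drawn at random from $G_{a'}$. The natural direct effect is $\theta_{1,0}-\theta_{0,0}$ and the natural indirect effect is $\theta_{1,1}-\theta_{1,0}$.

### 2.2 The mediation formula

A schedule $\Pi$ is a deterministic grid $0=t_0<\dots<t_n=1$, with spacings $\Delta_k=t_{k+1}-t_k$ and mesh $|\Pi|$. We record survival status at each visit, and $X_k\equiv Z_{t_k}$ for those alive. Let $\mathbf X_k=(X_0,\dots,X_k)$ and $X=\mathbf X_{n-1}$. Define

$$Q^a_k\equiv P_a(T\le t_{k+1}\mid \mathbf X_k,T>t_k),\qquad \bar Q^a\equiv\prod_{k<n}(1-Q_k^a),$$

$$G_a^\Pi(dx)\equiv\prod_{k<n}P_a(X_k\in dx_k\mid \mathbf X_{k-1}=\mathbf x_{k-1},T>t_k).$$

The mediation formula of Zheng and van der Laan, with integrals in place of sums, is

$$\Psi^\Pi_{a,a'}\equiv\int \bar Q^a(x)\,G^\Pi_{a'}(dx).\tag{3}$$

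It is well defined if the law of $X$ under $G_{a'}$ is absolutely continuous with respect to its law under $G_a$. Always $\Psi^\Pi_{a,a}=\theta_{a,a}$, so the total effect is correct. We write $\Psi^n$ when $t_k=k/n$.

Right censoring that is decided at the visits, from the recorded history and independent noise, changes none of these conditional distributions. Our results therefore also cover such censoring.

### 2.3 Convergence under absolute continuity

Since $S^a>0$, we may take $Q_k^a<1$ everywhere. Put $D_a\equiv S^a/\bar Q^a(X)$. The factorization $P_a(X\in dx,T>1)=\bar Q^a(x)G_a^\Pi(dx)$ gives

$$\int f\,dG_a^\Pi=E_a\{D_af(X)\},\qquad E_aD_a=1 .\tag{4}$$

**Lemma 1.** *Under (1), as $|\Pi|\to0$, $\bar Q^a(X)\to S^a$ in $G_a$-probability and $E_a|D_a-1|\to0$. Consequently, whenever (3) is well defined,*

$$\Psi^\Pi_{a,a'}-E_{a'}\bar Q^a(X)\to0 .\tag{5}$$

**Theorem 1.** *Under (1), if $G_{a'}\ll G_a$, then $\Psi^\Pi_{a,a'}\to\theta_{a,a'}$ as $|\Pi|\to0$.*

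Lemma 1 adapts the classical discrete approximation of continuous compensators (Meyer 1966) to conditioning on the visit record alone. Theorem 1 requires neither a Markov property nor an intensity. It does not apply when treatment changes the volatility of a diffusion, because the path laws are then mutually singular. We turn to that case.

## 3 Threshold Models

Suppose the following hold in each arm.

T1. The mediator is scalar, $Z_0=0$, and $dZ_t=b_a(Z_t)\,dt+\sigma_a\,dB_t$. Here $B$ is a Brownian motion, $\sigma_a>0$ is constant, and $b_a$ is bounded with two bounded continuous derivatives.

T2. $\Lambda^a_t(z)=\int_0^t\lambda_a(z_s)\,ds+H_a(\max_{s\le t}z_s)$, where $H_a(x)=\int_0^xh_a$. The functions $\lambda_a$ on $\mathbb R$ and $h_a$ on $[0,\infty)$ are nonnegative, bounded and Lipschitz.

In words, a subject fails either from a shock with intensity $\lambda_a(Z_t)$, or when the mediator first reaches a personal threshold whose distribution has hazard rate $h_a$. The post-baseline visit values have positive densities in both arms, so (3) is well defined for every schedule.

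Let $M\equiv\max_{t\le1}Z_t$ and $r\equiv\sigma_a/\sigma_{a'}$. Define

$$\theta_{a,a'}(c)\equiv E_{a'}\exp\Big\{-\int_0^1\lambda_a(Z_t)\,dt-c\,H_a(M)\Big\}.$$

The causal parameter is $\theta_{a,a'}(1)$.

### 3.1 The limit under equally spaced visits

Let $N$ and $\xi$ be standard normal, and let $e$ be standard exponential and independent of $\xi$. Put

$$m_r\equiv\tfrac12\big(\xi+\sqrt{\xi^2+2r^2e}\big),\qquad \psi_r(x)\equiv E(r|N|-x)_+ .$$

With independent copies $(\xi_k,m_{r,k})$ of $(\xi,m_r)$, define the Markov chain

$$R_0=0,\qquad R_k=\max(R_{k-1},m_{r,k})-\xi_k .\tag{6}$$

**Theorem 2.** *The limit*

$$c(r)\equiv\lim_{n\to\infty}\sqrt{\frac{\pi}{2n}}\sum_{k<n}E\psi_r(R_k)$$

*exists and is continuous in $r$, with $c(1)=1$ and $c'(1)=1$. Under (1), T1 and T2,*

$$\lim_{n\to\infty}\Psi^n_{a,a'}=\theta_{a,a'}\big(c(r)\big).$$

Thus the shock hazard is transferred correctly between arms, although the path laws may be singular. The threshold hazard acquires a spurious hazard ratio $c(r)$. This ratio does not depend on the drifts, the shock intensity or the threshold distribution.

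The following heuristic explains why. The threshold contributes to the discrete hazard only when the mediator is near its record high. Integrated over that region, the hazard of arm $a$ is proportional to $\sigma_a^2$. The time an arm-$a'$ path spends there, per unit of record gained, is proportional to $\sigma_{a'}^{-2}$. These factors cancel within an arm but not across arms, which suggests a ratio $r^2$. The record itself must also be inferred from the visits, and Theorem 2 shows that this removes exactly half of the discrepancy to first order.

### 3.2 Arbitrary schedules

Unequal spacing does not help. Define

$$c_*(r)\equiv r/I(r),\qquad I(r)\equiv\int_0^1\sqrt{u^2+r^2(1-u^2)}\,du .$$

For $r\ne1$, $c_*(r)$ lies strictly between $1$ and $r$.

**Theorem 3.** *Assume (1), T1 and T2, and take any sequence of schedules with $|\Pi|\to0$.*

*(a) If $r\le1$, then $\liminf\Psi^\Pi_{a,a'}\ge\theta_{a,a'}(c_*(r))$.*

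*(b) If $r\ge1$, then $\limsup\Psi^\Pi_{a,a'}\le\theta_{a,a'}(c_*(r))$.*

*In particular, if $h_a\not\equiv0$, then $\Psi^\Pi_{a,a'}\to\theta_{a,a'}$ if and only if $\sigma_a=\sigma_{a'}$.*

### 3.3 Complete mediation

Now let both arms have the same drift $\mu$, no shocks, and the same exponential threshold:

$$b_a\equiv\mu,\qquad\lambda_a\equiv0,\qquad h_a\equiv\eta>0,\qquad\sigma_0=1,\qquad\sigma_1=r.\tag{7}$$

Treatment does not enter the equation for $T$. The direct effect is therefore zero for every subject.

**Theorem 4.** *Assume (1) and (7) with $\mu=0$. If $n\to\infty$ and $r\to1$ with $r\neq1$, at any relative speed, then*

$$\frac{\Psi^n_{1,0}-\Psi^n_{0,0}}{\theta_{1,1}-\theta_{0,0}}\to1,\qquad \frac{\Psi^n_{1,1}-\Psi^n_{1,0}}{\theta_{1,1}-\theta_{0,0}}\to0 .$$

The true proportion mediated is one, and the reported proportion tends to zero. Poor overlap does not explain this. The likelihood ratio of $X$ under $G_0$ relative to $G_1$ has second moment $\{1-(1-r^{-2})^2\}^{-(n-1)/2}$. This tends to one if $r-1=o(n^{-1/2})$, a case the theorem covers.

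Nor is the reported direct effect a real effect of the unrecorded excursions between visits. These tend to zero uniformly, and $S^a$ is Lipschitz in the path.

With an upward drift, even the sign can be wrong.

**Corollary 1.** *Assume (1) and (7) with $\mu>0$ sufficiently small. For all $r\ne1$ sufficiently close to $1$, the indirect effect $\theta_{1,1}-\theta_{1,0}$ and $\lim_n(\Psi^n_{1,1}-\Psi^n_{1,0})$ are nonzero and have opposite signs.*

## 4 A Caliper Mediation Formula

The product $\bar Q^a$ is accurate along paths typical of arm $a$, but (3) evaluates it along paths typical of arm $a'$. This suggests first averaging it over nearby arm-$a$ paths. For a caliper $\ell>0$, let $K_\ell(x,y)\equiv(\ell-\max_k|x_k-y_k|)_+$. With $0/0=0$, define

$$\bar Q^a_\ell(x)\equiv\frac{\int K_\ell(x,y)\bar Q^a(y)\,G_a^\Pi(dy)}{\int K_\ell(x,y)\,G_a^\Pi(dy)},\qquad \Psi^{\Pi,\ell}_{a,a'}\equiv\int\bar Q^a_\ell\,dG^\Pi_{a'} .$$

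This depends only on the distribution of the visit data.

**Theorem 5.** *Assume (1) and the following, with paths given the supremum norm:*

*C1. The mediator paths are continuous, and $\Lambda_1^a$ is a continuous function of the path;*

*C2. The support of $G_{a'}$ is contained in the support of $G_a$.*

*Then*

$$\lim_{\ell\to0}\ \lim_{|\Pi|\to0}\Psi^{\Pi,\ell}_{a,a'}=\theta_{a,a'} .$$

*If $\Lambda^a_1$ is $L$-Lipschitz, the inner limit is within $L\ell$ of $\theta_{a,a'}$.*

Every model in Section 3 satisfies C1 and C2, since both supports consist of all continuous paths starting at zero. So dense visit data do identify the natural effects in those models.

## 5 Summary and Discussion

We have studied the survival mediation formula as visits become dense. With continuous cumulative hazards it converges to the causal parameter if the mediator laws are absolutely continuous. Under T1 and T2, with a threshold present, it fails along every deterministic refinement once treatment changes the volatility, and the error can be as large as the total effect.

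This does not contradict the identification results of Zheng and van der Laan, whose structural equations are posited at the visits. It shows that such equations need not approximate an unconfounded continuous-time mechanism. Any estimator consistent for (3), including the multiply robust ones, inherits the error. Comparing $n$ visits with $n/2$, as in the diagnostic of Sun and Crawford (2023), will not reveal it asymptotically, because both versions have the same limit.

We have not found a closed form for $c(r)$. Nor have we treated outcome-dependent visit times or state-dependent volatility ratios. Theorem 5 is an identification result; the choice of caliper and efficient estimation remain open.

## Appendix A1

Throughout the appendices, $C$ denotes constants that do not depend on the schedule, sums run over $0\le k<n$, and $\omega_f$ is the modulus of continuity of $f$.

### Proof of Lemma 1 and Theorem 1

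Work in arm $a$ and drop the index. Let $K_t=\min(\Lambda_t,U_T)=\Lambda_{t\wedge T}$, a continuous increasing process with $K_1\in L^2$. Let $\mathcal O_k$ be generated by $\mathbf X_k$ and the survival indicators at $t_0,\dots,t_k$. Put $d_k=K_{t_{k+1}}-K_{t_k}$. By memorylessness and the identity $E\min(U_T,x)=P(U_T\le x)$,

$$q_k\equiv Q_k1\{T>t_k\}=E(d_k\mid\mathcal O_k).$$

Also $E\sum q_k^2\le E\sum d_k^2\le E\{K_1\omega_K(|\Pi|)\}\to0$.

Let $W=\sum(d_k-q_k)$. Each $d_k-q_k$ is orthogonal to $L^2(\mathcal O_k)$. So for any $C_k\in L^2(\mathcal O_k)$,

$$\begin{aligned}EW^2&=E\sum(d_k-q_k)^2+2E\sum(K_{t_k}-C_k)(d_k-q_k)\\&\le E\sum d_k^2+2\big\|\max_k|K_{t_k}-C_k|\big\|_2\,\big(2\|K_1\|_2+\|W\|_2\big).\end{aligned}\tag{8}$$

Fix an integer $j$. For each $i<j$, approximate $K_{i/j}$ within $j^{-2}$ in $L^2$ by a bounded continuous function of $T\wedge(i/j)$ and finitely many $Z_u$, $u\le i/j$. When $i/j\le t_k<(i+1)/j$, let $C_k$ be this function with $T$ and each $u$ rounded up to the grid. Then $C_k$ is $\mathcal O_k$-measurable. By right-continuity,

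$$\limsup_{|\Pi|\to0}\big\|\max_k|K_{t_k}-C_k|\big\|_2\le\|\omega_K(1/j)\|_2+1/j .$$

Letting $j\to\infty$ in (8) gives $W\to0$ in $L^2$.

On $\{T>1\}$ we have $K_1=\Lambda_1$ and $q_k=Q_k$. Hence $\bar Q\to S$ in the measure $S\,dG$, which is equivalent to $G$. Since $D\ge0$ and $ED=1$, Scheffé's lemma gives $E|D-1|\to0$. Applying this in arm $a'$ to (4) yields (5).

If $G_{a'}\ll G_a$, then $\bar Q^a\to S^a$ in $G_{a'}$-probability as well. Theorem 1 follows from (5) and bounded convergence. ∎

### Proof of Theorem 5

Fix $z$ in the support of $G_a$, with visit values $x$. By (4),

$$\bar Q_\ell^a(x)=\frac{E_a\{K_\ell(x,X)S^a\}}{E_a\{K_\ell(x,X)D_a\}}\ \longrightarrow\ S^a_\ell(z)\equiv\frac{E_a\{(\ell-\|z-Z\|_\infty)_+S^a\}}{E_a(\ell-\|z-Z\|_\infty)_+}.$$

The convergence uses path continuity and Lemma 1. The last denominator is positive because $z$ is in the support. By C2, (4) and Lemma 1 in arm $a'$, $\Psi^{\Pi,\ell}_{a,a'}\to E_{a'}S_\ell^a(Z)$. Finally, $S_\ell^a(z)$ is an average of $S^a$ over the $\ell$-ball around $z$, which gives both claims. ∎

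## Appendix A2

This appendix expands the hazards of arm $a$ along the paths of arm $a'$. Rescale the mediator so that $\sigma_{a'}=1$ and $\sigma_a=r$, and drop the index $a$. Since $b_{a'}$ is bounded, $G_{a'}$ is equivalent to Wiener measure. By (5), it suffices to study $\bar Q(X)$ in probability when **$Z$ is a standard Brownian motion**, which we now assume.

### The hybrid path

Let $\mathcal X=\sigma(X_0,\dots,X_n)$, and let $Z^{\rm lin}$ be the linear interpolation of these values. Then $\beta=Z-Z^{\rm lin}$ consists of independent Brownian bridges and is independent of $\mathcal X$. Put $\varepsilon=\|\beta\|_\infty$. We have $\varepsilon\to0$ a.s. and $\varepsilon\le2\|Z\|_\infty$, so $e^{C\varepsilon}\to1$ in every $L^p$. For equal spacing, $\|\varepsilon\|_p=O(\sqrt{\log n/n})$. Define

$$Y(s)=Z^{\rm lin}+s\beta,\qquad M_k(s)=\max_{t\le t_k}Y_t(s),\qquad R_k(s)=\frac{M_k(s)-X_k}{\sqrt{\Delta_k}} .$$

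We omit the argument when $s=r$. Note that $R_k(s)\ge R_k(0)$.

A unit-time bridge of volatility $r$ from $0$ to $\xi$ exceeds $x\ge\xi_+$ with probability $\exp\{-2x(x-\xi)/r^2\}$. So on the $k$th interval, the increment of $Y$ and its greatest rise above $X_k$ are distributed as $\sqrt{\Delta_k}(\xi,m_r)$, independently of the past. For equal spacing, $R_k$ is therefore the chain (6). With $\chi_r(x)\equiv E(m_r-x)_+$, put

$$\alpha_k=\sqrt{\Delta_k}\,\psi_r(R_k),\qquad \alpha_k'=\sqrt{\Delta_k}\,\chi_r(R_k).$$

Then $\alpha'_k$ is the conditional mean of $M_{k+1}-M_k$ given $Z$ up to $t_k$. By contrast, $\alpha_k$ is the rise that a Brownian motion of volatility $r$ would predict.

Let $p_k$ be the probability that an arm-$a$ subject, alive at $t_k$ with past path $Y$, fails by $t_{k+1}$. By the formulas of Girsanov and Itô, the arm-$a$ path on $[0,t_k]$ has a density relative to $rB$. This density is a function of the endpoint times $\exp(-\int_0^{t_k}V)$, where $V=b'/2+b^2/(2r^2)$ is Lipschitz. Bayes' rule gives

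$$Q_k=E(w_kp_k\mid\mathcal X),\qquad w_k=\frac{e^{-\Gamma_k(Y)}}{E(e^{-\Gamma_k(Y)}\mid\mathcal X)},\tag{9}$$

where $\Gamma_k(y)=\Lambda_{t_k}(y)+\int_0^{t_k}V(y_t)\,dt$.

**Lemma 2.** *As $|\Pi|\to0$:*

*(a) If $y_k\ge0$ and $\sum y_k\to L(Z)$ in $L^2$, with $L$ Lipschitz in the supremum norm, then $E(\sum w_ky_k\mid\mathcal X)\to L(Z)$ in $L^1$.*

*(b) $\sum h(M_k)\alpha'_k\to H(M)$ in $L^2$.*

*(c) $\max_kQ_k\le C|\Pi|^{1/2}$, and*

$$\sum Q_k=\int_0^1\lambda(Z_t)\,dt+E\Big(\sum w_kh(M_k)\alpha_k\,\Big|\,\mathcal X\Big)+o_{L^1}(1).$$

*Proof.* (a) We have $|\Gamma_k(Y)-\Gamma_k(Z^{\rm lin})|\le C\varepsilon$. Hence $e^{-C\varepsilon}/Ee^{C\varepsilon}\le w_k\le e^{C\varepsilon}/Ee^{-C\varepsilon}$, and $\max_k|w_k-1|\to0$ in $L^2$. Also $|E(L(Z)\mid\mathcal X)-L(Z)|\le C(\varepsilon+E\varepsilon)$. The claim follows by Cauchy–Schwarz.

(b) The sum $\sum(M_{k+1}-M_k)^2\le M_n\omega_Y(|\Pi|)$ tends to zero in $L^2$, by dominated convergence. Thus $\sum h(M_k)(M_{k+1}-M_k)\to H(M)$ in $L^2$. This sum differs from $\sum h(M_k)\alpha_k'$ by a martingale with second moment at most $CE\sum(M_{k+1}-M_k)^2$.

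(c) Condition on the path up to $t_k$ and run the arm-$a$ diffusion for time $\Delta=\Delta_k$. Let $B^*$ be the maximum of its driving Brownian motion, $x=M_k-X_k$, and $J$ the rise in its running maximum. Both $J$ and $(rB^*-x)_+$ vanish outside $\mathcal E_k=\{rB^*+\|b\|_\infty\Delta>x\}$, and they differ by at most $\|b\|_\infty\Delta$. Therefore

$$|EJ-\alpha_k|+EJ^2\le C\Delta\,P(\mathcal E_k)^{1/2}.$$

The increment of $\Lambda$ is $\lambda(X_k)\Delta+h(M_k)J+O(J^2)$, plus a term of mean size $O(\Delta^{3/2})$. Using $1-e^{-u}=u+O(u^2)$,

$$|p_k-\lambda(X_k)\Delta_k-h(M_k)\alpha_k|\le C\Delta_k\{\Delta_k^{1/2}+P(\mathcal E_k)^{1/2}\}.\tag{10}$$

In particular $p_k\le C\sqrt{\Delta_k}$, which bounds $Q_k$.

The sum of the right sides of (10) is bounded. For any $x_0>0$, $P(\mathcal E_k)\to0$ uniformly over those $k$ with $M_k-X_k>x_0$. So the limit superior of the sum is a.s. at most

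$$C\,\mathrm{Leb}\{t:\max_{u\le t}Z_u-Z_t\le2x_0\},$$

which decreases to zero with $x_0$. The sum thus tends to zero in $L^2$. Now use (9), and apply (a) to these error bounds and to $\lambda(X_k)\Delta_k$. ∎

### Proof of Theorem 3

We first compare $\psi_r$ with $\chi_r$. Write $2e$ as a sum of two squared standard normals, and use polar coordinates in $\mathbb R^3$. This gives $m_r=\rho\,v(U)$, where $U$ is uniform on $[-1,1]$, $\rho$ is an independent radius, and

$$v(u)=\tfrac12\big(u+\sqrt{u^2+r^2(1-u^2)}\big).$$

Let $I=I(r)$ and $v_0(u)=I(u+1)/2$. Then $v$ and $v_0$ have the same mean. Moreover $\rho\,v_0(U)=Im_1$ has the law of $I|N|$. Let $\phi$ be convex.

If $r\le1$, then $v-v_0$ is convex, vanishes at $-1$ and has integral zero. It is therefore nonpositive up to some $u_0$ and nonnegative afterwards. For a subgradient $\phi'$,

$$\int\{\phi(v)-\phi(v_0)\}\ge\int\phi'(v_0)(v-v_0)\ge\phi'(v_0(u_0))\int(v-v_0)=0 .$$

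If $r\ge1$, then $v$ is nonnegative and concave. Favard's (1933) inequality states that for such a function with mean $\bar v$, the mean of $\phi(v)$ is at most $\int_0^1\phi(2\bar vs)\,ds$. That is, $\int\phi(v)\le\int\phi(v_0)$.

Take $\phi(y)=(\rho y-x)_+$ and average over $\rho$. Since $E(I|N|-x)_+=\psi_r(c_*x)/c_*$ and $\psi_r$ is decreasing,

$$\psi_r\le c_*\chi_r\quad(r\le1),\qquad\psi_r\ge c_*\chi_r\quad(r\ge1).$$

Hence $\alpha_k\le c_*\alpha_k'$ for $r\le1$, with the reverse inequality for $r\ge1$. By Lemma 2, $\sum Q_k$ is bounded above, respectively below, by variables converging in probability to $\int\lambda(Z)+c_*H(M)$. Also $-\log\bar Q=(1+o(1))\sum Q_k$. With (5), this proves (a) and (b).

If $h\not\equiv0$, then $H(M)>0$ with positive probability, so $\theta_{a,a'}(c)$ is strictly decreasing in $c$. This gives the last assertion. ∎

## Appendix A3

### The chain (6)

Fix $\bar r\ge2$. Call a family $f_r(x)$ *admissible* if it is continuous on $[0,\bar r]\times[0,\infty)$ and $|f_r(x)|\le F(x)$ for some $F(x)=Ce^{-x^2/C}$. The families $\psi$ and $\chi$ are admissible. We enlarge $F$ as needed, and write $E_x$ for the chain started at $x$. The next proof uses the standard method of solving the Poisson equation by regeneration (Nummelin 1984).

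**Lemma 3.** *For each admissible $f$ there is a number $\kappa_r(f)$, linear in $f_r$, such that the following hold uniformly in $r\le\bar r$, with $g=f_r-\kappa_r(f)\chi_r$.*

*(a) $\sup_{x,j}|E_x\sum_{k<j}g(R_k)|\le C$.*

*(b) $\kappa_r(f)=\lim_j\sqrt{\pi/(2j)}\sum_{k<j}Ef_r(R_k)$. This is continuous in $r$, with $\kappa_r(\chi)=1$ and $\kappa_1(f)=2\int_0^\infty f_1$.*

*(c) $J_n\equiv n^{-1/2}\sum F(R_k(0))$ satisfies $\sup_nEe^{sJ_n}<\infty$ for every $s$.*

*(d) $E\{\sum_{i\le k<j}g(R_k)\}^2\le C\sqrt n$ for $0\le i\le j\le n$.*

*Proof.* (a) Let $\zeta=\min\{k\ge1:R_{k-1}\le1,\ m_{r,k}>1\}$, and let $\nu$ be the law of $m_r-\xi$ given $m_r>1$. Given $\zeta=1$, the state $R_1$ has law $\nu$.

The event $\{\xi>1,\ m_r-\xi\le1\}$ has probability at least some $p>0$, uniformly in $r\le\bar r$. On this event $m_r>1$, and the chain moves from $x$ to at most $\max(x-1,1)$. So for each integer $i\ge1$, $i$ consecutive such steps from any state in $[0,i]$ force $\zeta$ to occur. The expected number of visits to $[0,i]$ before $\zeta$ is therefore at most $ip^{-i}$, from any start. Hence

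$$\mathcal Uf(x)\equiv E_x\sum_{k<\zeta}f_r(R_k)$$

is bounded by $\sum_{i\ge1}F(i-1)ip^{-i}<\infty$. Also $\nu(\mathcal U\chi)\ge\nu(\chi_r)\ge p\chi_0(1)>0$.

Set $\kappa_r(f)=\nu(\mathcal Uf)/\nu(\mathcal U\chi)$ and $u=\mathcal Ug$. Then $u$ is uniformly bounded and $\nu(u)=0$. Conditioning on the first step,

$$E_xu(R_1)=u(x)-g(x)+P_x(\zeta=1)\nu(u)=u(x)-g(x).$$

Thus $E_x\sum_{k<j}g(R_k)=u(x)-E_xu(R_j)$, which proves (a).

(b) The sum $\sum_{k<j}E\chi_r(R_k)$ is $\sqrt j$ times the expected maximum of $Y$ on the schedule with $j$ equal intervals. It therefore equals $\sqrt{2j/\pi}+O(\sqrt{\log j})$, uniformly in $r$. With (a), this gives the stated limit, uniformly in $r$. Each finite sum is continuous in $r$, so the limit is too.

For $r=1$, $R_k$ has the law of $\sqrt k|N|$. Then $\sqrt k\,Ef_1(R_k)\to\sqrt{2/\pi}\int f_1$, and summing gives $\kappa_1(f)=2\int f_1$.

(c) The chain is monotone in its starting point and $F$ is decreasing. So (b) with $r=0$ gives $\sup_xE_x\sum_{k<j}F(R_k(0))\le C\sqrt j$. Given $s>0$ and $n$ large, split the indices into a bounded number of blocks. Choose them so short that each contributes at most $1/2$ to the mean of $sJ_n$, from any starting state.

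By the Markov property, the $q$th moment of a block's contribution is at most $q!\,2^{-q}$. Its exponential moment is therefore at most $2$ (Khas'minskii's argument). Multiply over the blocks. For the finitely many remaining $n$, $J_n$ is bounded.

(d) The square equals $\sum_kg(R_k)\{2\sum_{k\le l<j}g(R_l)-g(R_k)\}$. By (a) and the Markov property, its mean is at most $CE\sum|g(R_k)|\le C\sqrt n\,EJ_n$. ∎

### Proof of Theorem 2

By Lemma 3(b), $c(r)=\kappa_r(\psi)$ exists and is continuous. With $g=\psi_r-c(r)\chi_r$,

$$\sum h(M_k)\{\alpha_k-c(r)\alpha_k'\}=n^{-1/2}\sum h(M_k)g(R_k).$$

Divide $[0,1]$ into $j$ equal blocks, and replace $h(M_k)$ by its value at the first visit of each block. By Lemma 3(d), the resulting sum has $L^2$ norm at most $Cjn^{-1/4}$. The replacement error is at most $C\{\omega_Z(1/j)+\varepsilon\}J_n$. Let $n\to\infty$ and then $j\to\infty$. By Lemma 3(c), the displayed sum tends to zero in $L^2$.

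Lemma 2(b) now gives $\sum h(M_k)\alpha_k\to c(r)H(M)$ in $L^2$. By Lemma 2(a) and (c),

$$-\log\bar Q\to\int_0^1\lambda(Z_t)\,dt+c(r)H(M)$$

in probability. Then (5) yields the limit of $\Psi^n_{a,a'}$.

It remains to find $c'(1)$. Put $\gamma_r=(\psi_r-\chi_r)/(r-1)$ and

$$m(r,s)=\tfrac12\big(s\xi+\sqrt{s^2\xi^2+2r^2e}\big).$$

Then $m(r,1)=m_r$, while $m(r,r)$ has the law of $r|N|$. With $s_u=1+u(r-1)$,

$$\gamma_r(x)=\int_0^1E\big[\partial_sm(r,s_u)\,1\{m(r,s_u)>x\}\big]\,du .$$

Here $|\partial_sm|\le|\xi|$, and $m(r,s)$ has no atoms for $r>0$. So $\gamma$ extends to $r=1$ as an admissible family. Furthermore,

$$\int_0^\infty\psi_r=\frac{r^2}2,\qquad\int_0^\infty\chi_r=\frac{Em_r^2}2=\frac{1+r^2}4 .$$

Hence $\int\gamma_r=(r+1)/4$ and $\kappa_1(\gamma)=1$. Since $c(r)=1+(r-1)\kappa_r(\gamma)$ and $\kappa_r(\gamma)$ is continuous, $c(1)=c'(1)=1$. ∎

### Proof of Corollary 1

Let $\tau$ be the a.s. unique maximizer of $\mu t+B_t$ on $[0,1]$, and let $M$ here denote the maximum. The derivative of $\max_t(\mu t+rB_t)$ at $r=1$ is $B_\tau=M-\mu\tau$. Both indirect effects vanish at $r=1$. The true one has derivative

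$$-\eta E\{(M-\mu\tau)e^{-\eta M}\},$$

which is negative for small $\mu$. By Theorem 2, the limiting one has derivative

$$-\eta E\{(M-\mu\tau)e^{-\eta M}\}+\eta c'(1)E\{Me^{-\eta M}\}=\eta\mu E\{\tau e^{-\eta M}\}>0.\qquad∎$$

## Appendix A4

### Proof of Theorem 4

Put $\delta=r-1$, with $|\delta|\le1/2$. We use the construction of Appendix A2 for both volatilities $s\in\{1,r\}$, and show $s$ as an argument. Thus $\bar Q(1)$ belongs to arm $0$ and $\bar Q(r)$ to arm $1$. The main task is to prove

$$L_n\equiv\delta^{-1}\log\{\bar Q(1)/\bar Q(r)\}\to\eta M\quad\text{in }L^2 .\tag{11}$$

*Step 1: the failure probabilities.* Under (7) with $\mu=0$, $p_k(s)=\varphi_n(s,R_k(s))$, where

$$\varphi_n(s,x)=E\big[1-\exp\{-\eta n^{-1/2}(s|N|-x)_+\}\big].$$

For $1/2\le s\le2$, the functions $\sqrt n\,\varphi_n$ and $n(\varphi_n-\eta n^{-1/2}\psi_s)$, and their first partial derivatives, are bounded by $F(x)$. Also $|R_k(r)-R_k(1)|\le|\delta|\sqrt n\,\varepsilon$, and both are at least $R_k(0)$. Therefore

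$$\sum p_k(s)\le J_n,\qquad\sum|p_k(r)-p_k(1)|\le|\delta|(1+\sqrt n\,\varepsilon)J_n,$$

$$\Big|\sum\{p_k(r)-p_k(1)\}-\eta\sum\{\alpha_k(r)-\alpha_k(1)\}\Big|\le|\delta|(n^{-1/2}+\varepsilon)J_n .$$

*Step 2: the weights.* In (9), $w_k(s)$ is $\exp[-\eta\{M_k(s)-M_k(0)\}]$ divided by its conditional mean. This numerator lies in $[e^{-2\eta\varepsilon},1]$, and its values at $s=r$ and $s=1$ differ by at most $\eta|\delta|\varepsilon$. So

$$|w_k(1)-1|\le C(\varepsilon+E\varepsilon),\qquad|w_k(r)-w_k(1)|\le C|\delta|(\varepsilon+E\varepsilon).$$

Combining these bounds with Step 1 and Lemma 3(c),

$$\sum\{Q_k(r)-Q_k(1)\}=\eta E\Big[\sum\{\alpha_k(r)-\alpha_k(1)\}\,\Big|\,\mathcal X\Big]+O_{L^2}\big(|\delta|n^{-1/2}\log n\big).$$

They also give $\sum|Q_k(r)-Q_k(1)|=O_{L^2}(|\delta|\sqrt{\log n})$. Every $Q_k(s)$ is $O(n^{-1/2})$, so passing to logarithms adds an error of no larger order than that displayed. Since $\psi_r=\chi_r+\delta\gamma_r$ and $\psi_1=\chi_1$,

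$$L_n=\eta E\Big[n^{-1/2}\sum\gamma_r(R_k(r))+\delta^{-1}\sum\{\alpha'_k(r)-\alpha_k'(1)\}\,\Big|\,\mathcal X\Big]+o_{L^2}(1).\tag{12}$$

*Step 3: the two sums.* The second sum in (12) is the compensator of $M_k(r)-M_k(1)$. This process is bounded by $|\delta|\varepsilon$, and it moves only when one of the two maxima rises. Let $N_n$ count such steps. Then $EN_n\le2E\sum F(R_k(0))\le C\sqrt n$. As $N_n\le n$, it follows that $\|N_n\|_2\le Cn^{3/4}$. The martingale part thus has second moment at most

$$4\delta^2E(\varepsilon^2N_n)\le C\delta^2n^{-1/4}\log n .$$

Hence $\delta^{-1}\sum\{\alpha'_k(r)-\alpha'_k(1)\}\to0$ in $L^2$. Together with Lemma 2(b) at volatility one, this also gives $\sum\alpha_k'(r)\to M$ in $L^2$.

By Lemma 3(d), the first term inside the expectation in (12) equals $\kappa_r(\gamma)\sum\alpha'_k(r)+O_{L^2}(n^{-1/4})$. This tends to $\kappa_1(\gamma)M=M$. Since $E(M\mid\mathcal X)\to M$ in $L^2$, (11) follows.

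*Step 4: conclusion.* By (4),

$$\frac{\Psi^n_{1,0}-\Psi^n_{0,0}}\delta=E\Big[D_0\,\frac{\bar Q(r)-\bar Q(1)}\delta\Big].$$

The last quotient is bounded in absolute value by $|L_n|$. By (11) and Lemma 1, it tends to $-\eta Me^{-\eta M}$ in probability, and hence in $L^2$.

Because $R_k(0)$ is $\mathcal X$-measurable, (9) gives $Q_k(1)\le n^{-1/2}F(R_k(0))$. So $D_0\le e^{2J_n}$ for large $n$, and $D_0\to1$ in $L^2$ by Lemmas 1 and 3(c). The displayed expression therefore tends to $-\eta E(Me^{-\eta M})$.

Finally, $(\theta_{1,1}-\theta_{0,0})/\delta=E(e^{-\eta rM}-e^{-\eta M})/\delta$ has the same nonzero limit. This proves the first claim. The two ratios in the theorem sum to one, which proves the second. ∎
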